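\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fM}{\mathfrak{M}}

\title{Frequentist Limits of Distributed (Non)-Bayesian Inference\\ under Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far a network of $m$ agents can sharpen the distributed Bayes posterior of Wu and Uribe (2025) when the prior is chosen as favorably as possible. In well-specified models with independent observations and parameter-free supports, this posterior obeys Fano's inequality with the sample size $t$ of a single agent, for every prior and every network. For identical Gaussian agents we find exact constants, which depend on the network only through an effective size $n\in[1,m]$. Let $g_q(n)=n$ for $n\le 2q$ and $g_q(n)=4q(1-q/n)$ otherwise. Over $s$-sparse means in $\R^p$ and under the best prior, the worst-case squared error of the posterior is asymptotic to $2s\log(p/s)/(g_1(n)t)$ as $p/s\to\infty$. That of the posterior mean is asymptotic to $2s\log(p/(ns))/(g_2(n)t)$ as $p/(ns)\to\infty$. Thus, on a fixed network and for very sparse means, the posterior is worth fewer than four agents who pool their data, and its mean fewer than eight. For Gaussian agents we also show that $g_1(n)$ limits contraction on every parameter set, and we locate the transition in the sparse risk under intermittent communication.
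\end{abstract}

\section{Introduction}

Agents who cannot share raw data can still learn together by sharing beliefs. In a standard protocol, each agent repeatedly takes a geometric average of its neighbors' beliefs and multiplies it by the likelihood of its newest observation \citep{Nedic2017,Lalitha2018,Molavi2018}. After $t$ steps, a network of $m$ agents has collected $mt$ observations. One would like each agent's belief, the \emph{distributed Bayes posterior}, to be correspondingly accurate.

In the social learning literature, this question has mostly been studied for finitely many hypotheses. The belief in a false hypothesis decays at a rate given by an average of the agents' Kullback--Leibler (KL) divergences, whereas the centralized rate is their sum \citep{Nedic2017,Lalitha2018}. The mode of the belief does better. With independent agents and doubly stochastic weights it has the centralized error exponent, and recent work quantifies the remaining gap \citep{Huang2024,Scala2026,Carpentiero2026}.

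From the statistical side, the distributed Bayes posterior resembles a fractional posterior with power $1/m$. Contraction rates for fractional posteriors were obtained by \citet{Zhang2006} and \citet{Bhattacharya2019}. \citet{LHuillier2023} show that the power multiplies the sample size in these rates, and they give lower bounds for particular Gaussian priors. \citet{Hogsgaard2026} show that exponential weighting with the uniform prior is suboptimal when the temperature diverges. \citet{Szabo2019} compare one-shot aggregation schemes under Gaussian priors. Each of these negative results concerns a specified family of priors.

The closest work is that of \citet{WuUribe2025}, who prove consistency, Bernstein--von Mises theorems and contraction rates for the distributed Bayes posterior. Their Section~6 bounds two quantities, the expected posterior loss and the risk of the posterior mean. The general bound allows a leading term as small as $1/(mt)$, while the concrete bound has leading term $1/t$. They give no lower bounds. \textit{This leaves open whether a prior designed for the network can turn the $mt$ observations into a rate of order $1/(mt)$, at least for the posterior mean.} The mean is a natural candidate, since under a flat prior in a Gaussian model it is a weighted average of the network's observations.

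\textit{We answer this question with lower bounds that hold for every prior and that are exact to first order for sparse Gaussian means.} In that model the network enters through an effective size $n\in[1,m]$, which tends to $m$ on a fixed connected graph. For fixed $n$ and increasingly sparse means, the best prior improves on the minimax risk of an isolated agent by the factors
\[
g_1(n)=\begin{cases}n,&n\le2,\\ 4-4/n,&n\ge2,\end{cases}
\qquad\qquad
g_2(n)=\begin{cases}n,&n\le4,\\ 8-16/n,&n\ge4,\end{cases}
\]
for the posterior and for its mean, respectively. A small network can therefore be used with full efficiency, but the gains never reach four and eight. Ordinary posteriors for sparse means have been studied closely \citep{Castillo2012,Song2020}. To our knowledge, the exact risks under the best prior were not known for distributed or for fractional posteriors.

\begin{table}[htbp]
\caption{Table of Notation}
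\centering
\begin{tabular}{rcl}
\toprule
$m,\ t,\ p$ & $\triangleq$ & number of agents, observations per agent, dimension\\
$\Pi,\ P_t^j$ & $\triangleq$ & prior, distributed Bayes posterior of agent $j$\\
$n$ & $\triangleq$ & effective network size, defined in \eqref{eq:n}\\
$\Theta_s$ & $\triangleq$ & vectors in $\R^p$ with at most $s$ nonzero entries, $1\le s\le p$\\
$\cR_1,\ \cR_2$ & $\triangleq$ & squared-error risks of the posterior and of its mean\\
$Qh$ & $\triangleq$ & integral of a function $h$ under a measure $Q$\\
$\phi,\ \Phi$ & $\triangleq$ & standard normal density and distribution function\\
$\asymp$ & $\triangleq$ & equality up to universal constant factors\\
\bottomrule
\end{tabular}
\end{table}

Sections~\ref{sec:prelim} and~\ref{sec:assumptions} give the definitions and assumptions. Section~\ref{sec:fano} states a single-agent Fano inequality for general models (Theorem~\ref{thm:fano}). Section~\ref{sec:comparison} compares a Gaussian network with $g_1(n)$ pooled agents on an arbitrary parameter set (Theorem~\ref{thm:comparison}). Section~\ref{sec:exact} contains the main result, the exact sparse risks (Theorem~\ref{thm:exact}). Section~\ref{sec:time} examines a phase transition that \citet{WuUribe2025} suggested for time-varying graphs (Corollary~\ref{cor:time}). Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

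\section{Preliminaries}\label{sec:prelim}

\subsection{Distributed Bayes Posterior}

At time $k\ge1$, agent $i\in[m]$ observes $X_k^i$. Its model is $\{\bP_\theta^i:\theta\in\Theta\}$, with densities $f_\theta^i$. Communication is described by doubly stochastic $m\times m$ matrices $A_0,A_1,\dots$, which we call the \emph{schedule}. Beliefs have densities with respect to some common measure on $\Theta$, so discrete priors are allowed. They evolve by the rule
\begin{equation}\label{eq:rule}
\pi_{t+1}^j(\theta)\propto f_\theta^j(X_{t+1}^j)\prod_{i=1}^m\pi_t^i(\theta)^{[A_t]_{ij}}.
\end{equation}
Fix an agent $j$ and a time $t\ge1$. Iterating \eqref{eq:rule} gives
\begin{equation}\label{eq:posterior}
P_t^j(d\theta)\propto\prod_{k=1}^t\prod_{i=1}^m f_\theta^i(X_k^i)^{w_{ki}}\,\Pi(d\theta),
\qquad w_{ki}=[A_k\cdots A_{t-1}]_{ij},
\end{equation}
where an empty product of matrices is the identity. The weights are nonnegative, and $\sum_iw_{ki}=1$ for each $k$.

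If the agents share a prior, then $\Pi$ is that prior. Otherwise it is a normalized geometric mean of their priors. In our lower bounds $\Pi$ is any probability measure that does not depend on the data. It may depend on $m$, $t$, $j$ and the schedule. Our upper bounds use a shared prior.

\subsection{Risks and Effective Network Size}

For $\Theta=\R^p$, let $\hat\theta=\int\theta\,dP_t^j$ be the posterior mean, and put
\[
\cR_1(\Pi,\theta_0)=\E_{\theta_0}\int\|\theta-\theta_0\|^2\,dP_t^j(\theta),
\qquad
\cR_2(\Pi,\theta_0)=\E_{\theta_0}\|\hat\theta-\theta_0\|^2 .
\]
These are the two quantities bounded by \citet[Section~6]{WuUribe2025}, taken with squared Euclidean loss. The \emph{effective network size} is
\begin{equation}\label{eq:n}
n=\frac{t}{\sum_{k,i}w_{ki}^2}\in[1,m].
\end{equation}
An isolated agent has $n=1$. If every entry of every $A_k$ is $1/m$, then $n=mt/(m+t-1)$. For $q\in[1,2]$, define
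\begin{equation}\label{eq:g}
g_q(n)=\min_{z\ge0}\big\{nz^2+4q(1-z)_+\big\}
=\begin{cases}n,&1\le n\le2q,\\ 4q(1-q/n),&n\ge2q.\end{cases}
\end{equation}
The minimum is attained at $z=\min(1,2q/n)$. The function $g_q$ is increasing, with $1\le g_q<4q$ and $g_q\le q\,g_1$.

\section{Assumptions}\label{sec:assumptions}

The schedule is deterministic and otherwise arbitrary, except in Section~\ref{sec:time}. We use three increasingly specific conditions on the model.

\begin{assumption}[Model Assumptions]\label{as:model}\leavevmode
\begin{enumerate}[(a)]
\item The observations are independent, with $X_k^i\sim\bP_{\theta_0}^i$ for a true parameter $\theta_0\in\Theta$. For each $i$, the density $f_\theta^i(x)$ is jointly measurable, and the set $\{x:f_\theta^i(x)>0\}$ does not depend on $\theta$.
\item Condition (a) holds, $\Theta=\R^p$, and for some $b>0$ we have $D_{KL}(\bP_\theta^i\,\|\,\bP_{\theta'}^i)\le b\|\theta-\theta'\|^2$ for all $i,\theta,\theta'$.
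\item Condition (a) holds, $\Theta=\R^p$, and $\bP_\theta^i=\cN(\theta,I_p)$ for every $i$.
\end{enumerate}
\end{assumption}

Conditions (a) and (b) allow the agents to have different models. Under (c), put $Y=t^{-1}\sum_{k,i}w_{ki}X_k^i$. Completing the square in \eqref{eq:posterior} gives
\begin{equation}\label{eq:gauss}
P_t^j(d\theta)\propto e^{-t\|\theta-Y\|^2/2}\,\Pi(d\theta),
\qquad Y\sim\cN\Big(\theta_0,\frac{I_p}{nt}\Big).
\end{equation}
For real $N>0$, we call an observation from $\cN(\theta_0,I_p/N)$ a \emph{sample of size $N$}. Thus \eqref{eq:gauss} is the fractional posterior with power $1/n$ based on a sample of size $nt$. Theorems~\ref{thm:comparison} and~\ref{thm:exact} use only \eqref{eq:gauss}, and they hold for all real $t>0$ and $n\ge1$.

We write $\fM(\Theta_0,N)$ for the minimax squared-error risk over a set $\Theta_0\subseteq\R^p$, given a sample of size $N$. The benchmark for sparse means is
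\begin{equation}\label{eq:benchmark}
\fM(\Theta_s,N)=(1+o(1))\frac{2s\log(p/s)}{N}\qquad\text{as }p/s\to\infty,
\end{equation}
which is attained by soft thresholding \citep{Donoho1992,Johnstone2019}. We use \eqref{eq:benchmark} only to interpret the results.

\section{A Lower Bound for General Models}\label{sec:fano}

Fano's inequality for the pooled data involves $mt$ times a KL divergence. For the distributed Bayes posterior, the factor $m$ can be deleted.

\begin{theorem}[Single-Agent Fano Inequality]\label{thm:fano}
Let Assumption~\ref{as:model}(a) hold. Let $B_1,\dots,B_M$, with $M\ge2$, be disjoint measurable sets with union $U$, and let $\theta_l\in B_l$. Suppose that $D_{KL}(\bP_{\theta_l}^i\,\|\,\bP_\theta^i)\le\kappa$ for all $i$, all $l$ and all $\theta\in U$. Then, for every prior and every schedule,
\[
\min_{l\in[M]}\E_{\theta_l}P_t^j(B_l)\le\frac{t\kappa+\log2}{\log M}.
\]
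\end{theorem}

The reason is that one of the sets has at most a fraction $1/M$ of the prior mass of $U$. Likelihood factors whose exponents sum to $t$ cannot make up this deficit unless $t\kappa$ is comparable to $\log M$. A packing argument turns the inequality into a rate.

\begin{corollary}\label{cor:fano}
Let Assumption~\ref{as:model}(b) hold. For every prior, every schedule and every $s\in[p]$, there is $\theta_0\in\Theta_s$ such that
\[
\E_{\theta_0}P_t^j\Big(\|\theta-\theta_0\|^2\ge c\,\frac{s\log(ep/s)}{bt}\Big)\ge\frac13,
\]
where $c>0$ is a universal constant.
\end{corollary}

Taking $s=p$ gives a lower bound of order $p/(bt)$. In these models, the leading term $1/t$ in the contraction rate of \citet{WuUribe2025} therefore cannot be improved, uniformly in $\theta_0$, by any unbounded function of $m$.

\section{Comparison with Pooled Data}\label{sec:comparison}

For Gaussian agents there is a direct comparison with a small pooled sample. It holds at each $\theta_0$ and involves no asymptotics.

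\begin{theorem}[Comparison]\label{thm:comparison}
Let Assumption~\ref{as:model}(c) hold, and fix any prior $\Pi$ and any schedule. For $q\in[1,2]$, let $\tilde P_q$ be the fractional posterior with prior $\Pi$ and power $1/\min(n,2q)$, based on a sample of size $g_q(n)t$. Let $\tilde\theta_q$ be its mean. Then, for every $\theta_0\in\R^p$,
\begin{enumerate}[(a)]
\item $\E_{\theta_0}P_t^j(\{\theta_0\})\le\E_{\theta_0}\tilde P_1(\{\theta_0\})$;
\item $\cR_1(\Pi,\theta_0)\ge2(1-1/q)\,\E_{\theta_0}\|\tilde\theta_q-\theta_0\|^2$ for $1<q\le2$.
\end{enumerate}
\end{theorem}

Part (a) is relevant to finite or countable sets of hypotheses. It says that an agent's expected belief in the truth can always be matched by one statistician with fewer than $4t$ observations.

The idea of the proof is to disconnect the agent. Suppose that $n>2$ and that the agent continues alone, as an ordinary Bayesian, with $(1-2/n)t$ fresh observations. This cannot lower its expected belief in the truth. However, the update underweights the accurate statistic $Y$ relative to the fresh data. The resulting belief depends only on an average that is as noisy as a sample of size $g_1(n)t$. Part (b) uses a tempered update together with Stein's identity, applied as in \citet{Leung2006}.

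\begin{corollary}\label{cor:comparison}
Let Assumption~\ref{as:model}(c) hold. For every nonempty $\Theta_0\subseteq\R^p$, every prior, every schedule and every $\eta\in(0,1]$,
\[
\sup_{\theta_0\in\Theta_0}\cR_1(\Pi,\theta_0)\ge\eta\,\fM\big(\Theta_0,(1+\eta)g_1(n)t\big).
\]
In particular, the left side is at least $\fM(\Theta_0,8t)$.
\end{corollary}

Proposition~\ref{prop:detection} below shows that no bound of this form holds with a sample size $gt$ for $g<g_1(n)$, however small the constant in front.

\section{Exact Contraction Rate}\label{sec:exact}

The preceding results do not constrain the posterior mean. Our main result determines both risks for sparse means. Define
\[
\cR_q^*=\inf_\Pi\sup_{\theta_0\in\Theta_s}\cR_q(\Pi,\theta_0),
\qquad D_1=\frac ps,\qquad D_2=\frac p{ns}.
\]
The infimum is over all probability measures on $\R^p$. They need not be product measures or be supported on $\Theta_s$.

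\begin{theorem}[Exact Risks]\label{thm:exact}
Let Assumption~\ref{as:model}(c) hold, and let $q\in\{1,2\}$.
\begin{enumerate}[(a)]
\item As $D_q\to\infty$, uniformly in all other parameters and in the schedule,
\[
\cR_q^*=(1+o(1))\,\frac{2s\log D_q}{g_q(n)\,t}.
\]
This risk is attained by the prior with independent coordinates, each of which takes the value $2Rk/\sqrt t$ with probability proportional to $e^{-|k|}$, $k\in\mathbb Z$, where $R=1+\sqrt{2\log D_q/g_q(n)}$.
\item For all $p,s,t$ and every schedule,
\[
\cR_1^*\asymp\frac st\log\Big(1+\frac ps\Big),
\qquad
\cR_2^*\asymp\frac st\log\Big(1+\frac p{ns}\Big).
\]
\end{enumerate}
\end{theorem}

By \eqref{eq:benchmark}, for fixed $n$ and $p/s\to\infty$ the network is worth exactly $g_q(n)$ pooled agents. Table~\ref{tab:gain} lists some values. Part (b) describes the posterior mean when $n$ is also large. Up to constants, the network divides the dimension $p$ by $n$, whereas pooling would multiply the sample size $t$ by $n$. The two operations agree for dense means, but for very sparse means the first only changes a logarithm.

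\begin{table}[htbp]
\caption{Gain over an isolated agent under the best prior, as $p/s\to\infty$}\label{tab:gain}
\centering
\begin{tabular}{lcccccccc}
\toprule
Effective size $n$ & 1 & 2 & 3 & 4 & 8 & 16 & 100 & $\to\infty$\\
\midrule
Posterior, $g_1(n)$ & 1 & 2 & $8/3$ & 3 & 3.5 & 3.75 & 3.96 & 4\\
Posterior mean, $g_2(n)$ & 1 & 2 & 3 & 4 & 6 & 7 & 7.84 & 8\\
\bottomrule
\end{tabular}
\end{table}

The lower bound rests on two one-dimensional lemmas, stated in units where $t=1$. Call a nonzero measure $\mu$ on $\R$ a \emph{base measure} if $\int e^{y\theta}\mu(d\theta)<\infty$ for all real $y$. Let $\mu_y$ be the probability measure proportional to $e^{y\theta}\mu(d\theta)$. Let $F(y)$ be its mean and $V(y)=F'(y)$ its variance. For $\xi\sim\cN(0,1/n)$, put
\begin{equation}\label{eq:ell}
\ell_2(u)=\E\big(F(u+\xi)-u\big)^2,\qquad \ell_1(u)=\ell_2(u)+\E V(u+\xi).
\end{equation}
Under any prior on $\R^p$, the risks in one coordinate have this form once we condition on the other coordinates of $Y$. The first lemma limits how abruptly $F$ can rise.

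\begin{lemma}\label{lem:growth}
Let $\mu$ be a base measure, and let $y_0<y_1$ satisfy $d=F(y_1)-F(y_0)>0$. Put $B=d+V(y_1)/d$. Then, for every $y\ge y_0$,
\[
F(y)-F(y_0)+V(y_0)/B\ \ge\ d\,e^{-B(y_1-y)_+}.
\]
\end{lemma}

The proof uses the fact that the second moment of $\mu_y$ is a convex function of its mean. This is a form of the inequality of \citet{Pearson1916} between skewness and kurtosis. The second lemma is a constrained risk inequality in the spirit of \citet{Brown1996}. Their inequality applies to all estimators, whereas ours uses the form of the posterior to cap the exponent at $g_q(n)$.

\begin{lemma}\label{lem:tradeoff}
For every $\epsilon\in(0,1/2]$ there is a constant $C_\epsilon$ with the following property. For every $R\ge C_\epsilon$ there is a finite set $\cU\subset(0,R)$ such that, for every base measure, every $n\ge1$ and $q\in\{1,2\}$,
\[
\frac1{|\cU|}\sum_{u\in\cU}\ell_q(u)\ge(1-\epsilon)^5R^2
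\qquad\text{or}\qquad
n^{q-1}\ell_q(0)\ge e^{-g_q(n)R^2/2-C_\epsilon R}.
\]
\end{lemma}

Informally, the constants arise as follows. To estimate a signal of size $R$ better than zero does, the posterior at $y=R$ needs appreciable mass at some positive location no larger than $2R$. At $y=zR$ this mass is still at least about $e^{-2R^2(1-z)}$. A null coordinate reaches $zR$ with probability about $e^{-nz^2R^2/2}$. The mass enters $\ell_1(0)$ linearly and $\ell_2(0)$ quadratically, and optimizing over $z$ gives \eqref{eq:g}.

The prior in Theorem~\ref{thm:exact} puts this mass exactly at $2R$. Lattice priors with geometric weights appear as least favorable priors in \citet{Johnstone1994}, following Mallows. We use one as a working prior, with different weights and spacing.

\section{Extension to Time-Varying Graphs}\label{sec:time}

\citet[Section~7]{WuUribe2025} consider a network that communicates at each step with probability $\lambda$. Their upper bounds change form at $\lambda=2/m$, and they raise the possibility of a phase transition there. For sparse Gaussian means, Theorem~\ref{thm:exact} reduces this question to the behavior of $n$.

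\begin{assumption}[Intermittent Communication]\label{as:graph}
The matrix $A$ is symmetric and stochastic, with a positive diagonal and a connected graph. Its smallest positive entry is $\nu$. The matrices $A_k$ are independent of each other and of the data. Each equals $A$ with probability $\lambda\in(0,1]$ and $I_m$ otherwise.
\end{assumption}

\begin{proposition}\label{prop:time}
Under Assumption~\ref{as:graph},
\[
\bP(n=1)\ge1-\lambda t,
\qquad
0\le\E\Big[\frac1n\Big]-\frac1m\le\frac4{\sqrt{\nu\lambda t}}.
\]
\end{proposition}

The proof combines the cut argument of \citet{Nedic2009} with a standard Nash-type estimate for return probabilities. Now compute $\cR_q^*$ conditionally on the schedule, so that the prior may depend on it. Define the gain over an isolated agent by $G_q=2s\log(p/s)/(t\,\cR_q^*)$.

\begin{corollary}\label{cor:time}
Let Assumptions~\ref{as:model}(c) and~\ref{as:graph} hold along a sequence of problems with $p/s\to\infty$. Let $q\in\{1,2\}$, and if $q=2$ suppose also that $\log m=o(\log(p/s))$.
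\begin{enumerate}[(a)]
\item If $\lambda t\to0$, then $G_q\to1$ in probability.
\item If $\nu\lambda t\to\infty$, then $G_q-g_q(m)\to0$ in probability.
\end{enumerate}
Moreover, $G_q\le g_q(m)+o(1)$ uniformly over all schedules on $m$ agents.
\end{corollary}

Suppose that $\nu$ is bounded below, as it is for Metropolis weights on graphs of bounded degree. Then the gain moves from its least to its greatest value on the scale $\lambda\asymp1/t$, whatever the number of agents. In particular, when $t/m\to\infty$ the leading term of the risk has no transition at $\lambda=2/m$. Any diverging number of communication rounds delivers the whole gain, even if it is far smaller than the diameter of the graph.

\section{Illustrative Examples}\label{sec:examples}

\subsection{Exponential Families and Logistic Regression}

Suppose that agent $i$ uses a canonical exponential family on $\R^p$ with log-partition function $\psi^i$. The KL divergence is a Bregman divergence of $\psi^i$, so Assumption~\ref{as:model}(b) holds if $\nabla^2\psi^i\preceq2bI_p$. In logistic regression, the second derivative of $\log(1+e^x)$ is at most $1/4$. If each agent's covariate vector has second moment matrix at most $I_p$, the assumption holds with $b=1/8$. In both cases, Corollary~\ref{cor:fano} rules out uniform contraction over $\Theta_s$ at a squared radius of smaller order than $s\log(ep/s)/t$, for any prior and any number of agents.

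\subsection{Distributed Detection}

Two hypotheses suffice to show that the threshold $g_1(n)$ in Section~\ref{sec:comparison} is sharp.

\begin{proposition}\label{prop:detection}
Let Assumption~\ref{as:model}(c) hold. Let $\Theta_0$ consist of two points at distance $\Delta$, and let $\Pi$ be uniform on $\Theta_0$. Then, for $\theta_0\in\Theta_0$,
\[
\E_{\theta_0}P_t^j(\theta\ne\theta_0)\le e^{-g_1(n)t\Delta^2/8}.
\]
Consequently, for fixed $n$, $t$ and $0<g<g_1(n)$,
\[
\frac{\max_{\theta_0\in\Theta_0}\cR_1(\Pi,\theta_0)}{\fM(\Theta_0,gt)}\to0\qquad\text{as }\Delta\to\infty.
\]
\end{proposition}

\section{Discussion and Future Directions}\label{sec:discussion}

Our lower bounds concern the distributed Bayes posterior and its mean. They do not say that the information in $Y$ is lost. Under a Laplace prior, the mode of \eqref{eq:gauss} is a soft thresholding of $Y$, and a suitable threshold attains \eqref{eq:benchmark} with $N=nt$. This parallels the efficiency of the mode for finitely many hypotheses.

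One can also change the rule by raising each likelihood to a power $\gamma$, as in \citet{Bordignon2023}. For $1\le\gamma\le n$, this replaces $(t,n)$ by $(\gamma t,n/\gamma)$ in \eqref{eq:gauss}. By Theorem~\ref{thm:exact}, the gain for fixed $n$ and $p/s\to\infty$ becomes $\gamma g_q(n/\gamma)$. It equals $n$ exactly when $\gamma\ge n/2$ for the posterior, and $\gamma\ge n/4$ for its mean. Full efficiency thus needs a power proportional to the effective network size, and no prior can substitute for it.

Several questions remain open. Our exact constants are for identical Gaussian agents, and for other models we bound only the order of contraction. The conclusions of Section~\ref{sec:time} need not carry over to agents who depend on distant neighbors for identifiability. The optimal prior is discrete and depends on $p$, $s$, $t$ and $n$, and we have not constructed an adaptive version. Finally, we do not know whether $\sup_{\Theta_0}\cR_1\ge\fM(\Theta_0,4t)$ holds with constant one for every $\Theta_0$. Corollary~\ref{cor:comparison} gives this inequality with $8$ in place of $4$, and Theorem~\ref{thm:exact} shows that no number below $4$ works.

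\begin{thebibliography}{99}

\bibitem[Bhattacharya et~al.(2019)]{Bhattacharya2019}
A.~Bhattacharya, D.~Pati, and Y.~Yang. Bayesian fractional posteriors. \emph{The Annals of Statistics}, 47(1):39--66, 2019.

\bibitem[Bordignon et~al.(2023)]{Bordignon2023}
V.~Bordignon, M.~Kayaalp, V.~Matta, and A.~H. Sayed. Social learning with non-Bayesian local updates. In \emph{31st European Signal Processing Conference}, 2023.

\bibitem[Brown and Low(1996)]{Brown1996}
L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{The Annals of Statistics}, 24(6):2524--2535, 1996.

\bibitem[Carpentiero et~al.(2026)]{Carpentiero2026}
M.~Carpentiero, F.~Scala, V.~Matta, and A.~H. Sayed. A fundamental limit in decentralized decision-making. arXiv:2609.07479, 2026.

\bibitem[Castillo and van~der Vaart(2012)]{Castillo2012}
I.~Castillo and A.~van~der Vaart. Needles and straw in a haystack: Posterior concentration for possibly sparse sequences. \emph{The Annals of Statistics}, 40(4):2069--2101, 2012.

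\bibitem[Donoho et~al.(1992)]{Donoho1992}
D.~L. Donoho, I.~M. Johnstone, J.~C. Hoch, and A.~S. Stern. Maximum entropy and the nearly black object. \emph{Journal of the Royal Statistical Society, Series B}, 54(1):41--81, 1992.

\bibitem[H{\o}gsgaard et~al.(2026)]{Hogsgaard2026}
M.~M. H{\o}gsgaard, P.~Rebeschini, and T.~Wegel. Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247, 2026.

\bibitem[Huang and Wang(2024)]{Huang2024}
B.~Huang and I-H. Wang. On the price of decentralization in decentralized detection. arXiv:2409.00728, 2024.

\bibitem[Johnstone(1994)]{Johnstone1994}
I.~M. Johnstone. On minimax estimation of a sparse normal mean vector. \emph{The Annals of Statistics}, 22(1):271--289, 1994.

\bibitem[Johnstone(2019)]{Johnstone2019}
I.~M. Johnstone. \emph{Gaussian Estimation: Sequence and Wavelet Models}. Book draft, 2019.

\bibitem[Lalitha et~al.(2018)]{Lalitha2018}
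A.~Lalitha, T.~Javidi, and A.~D. Sarwate. Social learning and distributed hypothesis testing. \emph{IEEE Transactions on Information Theory}, 64(9):6161--6179, 2018.

\bibitem[Leung and Barron(2006)]{Leung2006}
G.~Leung and A.~R. Barron. Information theory and mixing least-squares regressions. \emph{IEEE Transactions on Information Theory}, 52(8):3396--3410, 2006.

\bibitem[L'Huillier et~al.(2023)]{LHuillier2023}
A.~L'Huillier, L.~Travis, I.~Castillo, and K.~Ray. Semiparametric inference using fractional posteriors. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Molavi et~al.(2018)]{Molavi2018}
P.~Molavi, A.~Tahbaz-Salehi, and A.~Jadbabaie. A theory of non-Bayesian social learning. \emph{Econometrica}, 86(2):445--490, 2018.

\bibitem[Nedi\'c et~al.(2009)]{Nedic2009}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis. On distributed averaging algorithms and quantization effects. \emph{IEEE Transactions on Automatic Control}, 54(11):2506--2517, 2009.

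\bibitem[Nedi\'c et~al.(2017)]{Nedic2017}
A.~Nedi\'c, A.~Olshevsky, and C.~A. Uribe. Fast convergence rates for distributed non-Bayesian learning. \emph{IEEE Transactions on Automatic Control}, 62(11):5538--5553, 2017.

\bibitem[Pearson(1916)]{Pearson1916}
K.~Pearson. Mathematical contributions to the theory of evolution, XIX: Second supplement to a memoir on skew variation. \emph{Philosophical Transactions of the Royal Society A}, 216:429--457, 1916.

\bibitem[Scala et~al.(2026)]{Scala2026}
F.~Scala, M.~Carpentiero, V.~Matta, and A.~H. Sayed. Performance evaluation of social learning. arXiv:2606.09176, 2026.

\bibitem[Song(2020)]{Song2020}
Q.~Song. Bayesian shrinkage towards sharp minimaxity. arXiv:2004.05307, 2020.

\bibitem[Szab\'o and van Zanten(2019)]{Szabo2019}
B.~Szab\'o and H.~van Zanten. An asymptotic analysis of distributed nonparametric methods. \emph{Journal of Machine Learning Research}, 20, 2019.

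\bibitem[Wu and Uribe(2025)]{WuUribe2025}
B.~Wu and C.~A. Uribe. Frequentist guarantees of distributed (non)-Bayesian inference. \emph{Journal of Machine Learning Research}, 26, 2025. arXiv:2311.08214.

\bibitem[Zhang(2006)]{Zhang2006}
T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{The Annals of Statistics}, 34(5):2180--2210, 2006.

\end{thebibliography}

\appendix
\section{Proofs}

The letters $C$ and $C'$ denote universal constants that may change from line to line. Multiplying $\theta$, $\theta_0$ and $Y$ by $\sqrt t$ reduces \eqref{eq:gauss} to the case $t=1$. This preserves $n$ and $\Theta_s$ and multiplies squared errors by $t$. We take $t=1$ in Sections~\ref{app:comparison}, \ref{app:exact} and~\ref{app:examples}.

\subsection{Proofs of Results in Section~\ref{sec:fano}}

\begin{proof}[Proof of Theorem~\ref{thm:fano}]
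Choose $l$ to minimize $\Pi(B_l)$. If $\Pi(B_l)=0$, there is nothing to prove. Otherwise, let the data be generated from $\theta_l$, and put
\[
\Lambda(\theta)=\prod_{k,i}\Big(\frac{f_\theta^i(X_k^i)}{f_{\theta_l}^i(X_k^i)}\Big)^{w_{ki}}.
\]
Since $0\le w_{ki}\le1$, independence and Jensen's inequality give $\E\Lambda(\theta)\le1$. In particular, the posterior is almost surely well defined. Since the weights sum to $t$, we have $\E\log\Lambda(\theta)\ge-t\kappa$ for $\theta\in U$.

Let $\Pi_U$ be $\Pi$ conditioned on $U$, and put $S=\int\Lambda\,d\Pi_U$ and $S'=\int_{B_l}\Lambda\,d\Pi_U$. Then $\E S\le1$ and $\E S'\le1/M$. Jensen's inequality and Fubini's theorem give $\E\log S\ge-t\kappa$. By concavity, $x\log M\le\log(1+(M-1)x)$ for $x\in[0,1]$. Apply this with $x=S'/S\ge P_t^j(B_l)$ to get
\[
(\log M)\,\E P_t^j(B_l)\le\E\log\big(S+(M-1)S'\big)-\E\log S\le\log2+t\kappa.\qedhere
\]
\end{proof}

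\begin{proof}[Proof of Corollary~\ref{cor:fano}]
We use the Gilbert--Varshamov construction. Let $L=\lfloor p/s\rfloor\ge p/(2s)$. Consider the alphabet of $256L$ vectors $ue_l\in\R^L$, where $u\in[256]$ and $e_l$ is a standard basis vector. A word of $s$ letters, padded with zeros, is an element of $\Theta_s$.

A Hamming ball of radius $s/2$ contains at most $2^s(256L)^{s/2}$ words. A greedy selection therefore gives $M\ge(8\sqrt L)^s$ words with pairwise Hamming distances greater than $s/2$. Note that $\log M\ge3\log2$ and $\log M\ge(s/2)\log(ep/s)$.

Multiply these words by $\delta>0$ to obtain $\theta_1,\dots,\theta_M$. Distinct letters are at distance at least one, so the open balls $B_l$ of radius $\delta\sqrt{s/8}$ around the $\theta_l$ are disjoint. They all lie within distance $257\delta\sqrt s$ of the origin. Hence Theorem~\ref{thm:fano} applies with $\kappa=514^2b\delta^2s$. Choose $\delta$ so that $t\kappa=(\log M)/3$. Then $\E_{\theta_l}P_t^j(B_l)\le2/3$ for some $l$, and the squared radius of $B_l$ is $(\log M)/(24\cdot514^2\,bt)$.
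\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:comparison}}\label{app:comparison}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Take $q=1$ for part (a) and $1<q\le2$ for part (b). If $n\le2q$, then $\tilde P_q$ and $P_t^j$ have the same law. Part (a) is then an equality, and part (b) follows from Jensen's inequality because $2(1-1/q)\le1$.

Suppose that $n>2q$, and put $c=1-2q/n>0$ and $Q=P_t^j$. Draw $Y'\sim\cN(\theta_0,I_p/(qc))$ independently of $Y$, and define the probability measure
\[
\tilde Q(d\theta)\propto e^{-c\|\theta-Y'\|^2/2}\,Q(d\theta)\propto e^{-(1+c)\|\theta-\tilde Y\|^2/2}\,\Pi(d\theta),
\qquad \tilde Y=\frac{Y+cY'}{1+c}.
\]
The vector $\tilde Y$ is Gaussian with mean $\theta_0$, and its independent coordinates have variance
\[
\frac{1/n+c/q}{(1+c)^2}=\frac{(1-q/n)/q}{4(1-q/n)^2}=\frac1{g_q(n)}.
\]
Also $1+c=g_q(n)/(2q)$. Hence $\tilde Q$ has the law of $\tilde P_q$.

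Condition on $Y$, so that $Q$ is fixed and $\E$ refers to $Y'$ only. It suffices to prove the conditional versions of (a) and (b). Write $h=\theta-\theta_0$ and $\zeta=c(Y'-\theta_0)\sim\cN(0,(c/q)I_p)$. Then $d\tilde Q/dQ=\Lambda/(Q\Lambda)$, where
\[
\Lambda(\theta)=e^{\langle\zeta,h\rangle-c\|h\|^2/2},
\qquad \E\Lambda(\theta)=e^{-\beta\|h\|^2},
\qquad \beta=\frac c2\Big(1-\frac1q\Big).
\]

(a) Here $\beta=0$ and $\Lambda(\theta_0)=1$. By Jensen's inequality,
\[
\E\tilde Q(\{\theta_0\})=Q(\{\theta_0\})\,\E\frac1{Q\Lambda}\ge Q(\{\theta_0\}).
\]

(b) Put $r=Q\|h\|^2$, which is finite by \eqref{eq:gauss}. Put $a=\E\|\tilde Qh\|^2$ and $v=\E\operatorname{tr}\operatorname{Cov}_{\tilde Q}(\theta)$, so that $a+v=\E\tilde Q\|h\|^2$. Jensen's inequality gives
\begin{equation}\label{eq:evidence}
\E\log Q\Lambda\ge\E\,Q\log\Lambda=-cr/2.
\end{equation}
It also gives $\beta\,\tilde Q\|h\|^2\le\log Q\big(\Lambda e^{\beta\|h\|^2}\big)-\log Q\Lambda$. The first term on the right has nonpositive expectation. By \eqref{eq:evidence},
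\begin{equation}\label{eq:first}
(1-1/q)(a+v)\le r.
\end{equation}
This is the usual bound for a fractional posterior \citep{Zhang2006}. It shows in particular that $a$ and $v$ are finite.

The Jacobian of the smooth map $\zeta\mapsto\tilde Qh$ is $\operatorname{Cov}_{\tilde Q}(\theta)$. Gaussian integration by parts therefore gives $\E\langle\zeta,\tilde Qh\rangle=(c/q)v$. Moreover, $\tilde Q\log\Lambda-\log Q\Lambda=D_{KL}(\tilde Q\,\|\,Q)\ge0$. Taking expectations and using \eqref{eq:evidence}, we get $(c/q)v-(c/2)(a+v)\ge-cr/2$, that is,
\begin{equation}\label{eq:second}
a-(2/q-1)v\le r.
\end{equation}
Multiply \eqref{eq:first} by $2/q-1\ge0$ and \eqref{eq:second} by $1-1/q$, and add. The terms in $v$ cancel, leaving $(2/q)(1-1/q)a\le r/q$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comparison}]
Apply Theorem~\ref{thm:comparison}(b) with $q=1+\eta$. Then $2(1-1/q)\ge\eta$, and $\tilde\theta_q$ is an estimator based on a sample of size $g_q(n)\le(1+\eta)g_1(n)$. The minimax risk is nonincreasing in the sample size. For the last claim, take $\eta=1$ and use $g_1<4$.
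\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:exact}}\label{app:exact}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Since $d>0$, the measure $\mu$ is not concentrated at one point, so $V>0$ everywhere. Let $\psi(y)=\log\int e^{y\theta}\mu(d\theta)$, so that $\psi'=F$. The function
\[
V(y)e^{2\psi(y)}=\frac12\iint(\theta-\theta')^2e^{y(\theta+\theta')}\mu(d\theta)\mu(d\theta')
\]
is log-convex by H\"older's inequality. Hence $V'/V+2F$ is nondecreasing.

Use the increasing change of variable $x=F(y)-F(y_0)$, and put $H(x)=V(y)+x^2$. Then $H'(x)=V'(y)/V(y)+2F(y)-2F(y_0)$, so $H$ is convex. Since $H(0)=V(y_0)$ and $H(d)=Bd$, for $y\in[y_0,y_1]$ we have
\[
V(y)\le H(x)\le V(y_0)+Bx.
\]
Thus $J(y)=F(y)-F(y_0)+V(y_0)/B$ satisfies $J'\le BJ$ on $[y_0,y_1]$, and $J(y_1)\ge d$. Integrating gives $J(y)\ge de^{-B(y_1-y)}$ on this interval. For $y>y_1$, monotonicity gives $J(y)\ge d$.
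\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tradeoff}]
Write $\sigma=n^{-1/2}\le1$. Choose $h\ge1$ with $2\Phi(-h)<\epsilon$, let $K=\lceil1/\epsilon\rceil$, and put
\[
\cU=\{R-3kh:k\in[K]\}.
\]
Take $C_\epsilon$ so large that $R\ge C_\epsilon$ implies $R\ge20/\epsilon$, $\min\cU\ge\sqrt{1-\epsilon}\,R$ and $\min\cU>h+1$. Call $u\in\cU$ \emph{good} if $\ell_2(u)\le(1-\epsilon)^3u^2$. If at most one point is good, then the first alternative holds, because $\ell_1\ge\ell_2$ and $1-1/K\ge1-\epsilon$.

Assume that two points are good, and put $\rho=(n^{q-1}\ell_q(0))^{1/q}$. We prove the second alternative, for which we may assume that $\rho\le1$.

\emph{Step 1: a point near $R$.} Let $u$ be good. By Markov's inequality, the event $|F(u+\xi)-u|\le(1-\epsilon)u$ has probability at least $\epsilon$. The event $|\xi|>h$ has probability less than $\epsilon$. Hence some $y\in[u-h,u+h]$ satisfies $\epsilon R/2\le F(y)\le2R$.

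The two good points give two such values of $y$, at distance at least $h\ge1$. By the mean value theorem and the monotonicity of $F$, a point $y_1$ between them satisfies
\begin{equation}\label{eq:y1}
1<y_1\le R,\qquad \epsilon R/2\le F(y_1)\le2R,\qquad V(y_1)\le2R.
\end{equation}

\emph{Step 2: a point near zero.} Let $x\ge0$. Since $F$ is nondecreasing and $\Phi(-x)\ge\phi(x+1)$,
\begin{equation}\label{eq:tail}
\max\{F(\sigma x),-F(-\sigma x)\}\le\big(\ell_2(0)/\phi(x+1)\big)^{1/2}.
\end{equation}
We also have
\[
\ell_1(0)\ge\E F'(\xi)\ge\sigma^{-1}\phi(x)\big(F(\sigma x)-F(-\sigma x)\big).
\]
Using the last display when $q=1$ and \eqref{eq:tail} when $q=2$, we obtain in both cases
\begin{equation}\label{eq:increment}
F(\sigma x)-F(-\sigma x)\le2\sigma\rho\,\phi(x+1)^{-1/q}.
\end{equation}
Take $x=1$ in \eqref{eq:tail} and \eqref{eq:increment}, and note that $\ell_2(0)\le\rho^q\le1$. The mean value theorem gives $y_0\in(-\sigma,\sigma)$ with
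\begin{equation}\label{eq:y0}
V(y_0)\le\rho\,\phi(2)^{-1/q},\qquad |F(y_0)|\le\phi(2)^{-1/2}<5.
\end{equation}

\emph{Step 3: the growth between them.} Apply Lemma~\ref{lem:growth} to $y_0<y_1$. By \eqref{eq:y1} and \eqref{eq:y0}, we have $1\le\epsilon R/4\le d\le2R+5$ and $1\le B\le2R+5+8/\epsilon$. Let $x\ge1$ and take $y=\sigma x$, so that $-y<y_0<y$. Then \eqref{eq:increment} and \eqref{eq:y0} give
\[
3\rho\,\phi(x+1)^{-1/q}\ge F(\sigma x)-F(y_0)+V(y_0)/B\ge e^{-B(R-\sigma x)_+}.
\]
Choose $z=\min(1,2q/n)$ and $x=1+z\sqrt n\,R$. Then $z\sqrt n\le2$ and $(R-\sigma x)_+\le(1-z)R$. After enlarging $C_\epsilon$, we obtain
\[
\rho^q\ge3^{-q}\,\phi\big(2+z\sqrt n\,R\big)\,e^{-qB(1-z)R}
\ge\exp\Big(-\frac{R^2}2\big[nz^2+4q(1-z)\big]-C_\epsilon R\Big).
\]
The bracket equals $g_q(n)$ by \eqref{eq:g}.
\end{proof}

The upper bound needs one more lemma. A prior $\pi$ on $\R$ corresponds to the base measure $e^{-\theta^2/2}\pi(d\theta)$, and $\mu_y$ is then the posterior \eqref{eq:gauss} at $Y=y$.

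\begin{lemma}\label{lem:lattice}
Let $R\ge1$, and let $\pi(\{2Rk\})\propto e^{-|k|}$ for $k\in\mathbb Z$. Then, for $n\ge1$ and $q\in\{1,2\}$,
\[
\sup_{u\in\R}\ell_q(u)\le R^2+CR,
\qquad
n^{q-1}\ell_q(0)\le CR^7e^{-g_q(n)R^2/2}.
\]
\end{lemma}

\begin{proof}
Fix $y$, and let $2Rk_0$ be a nearest lattice point, so that $|y-2Rk_0|\le R$. For an integer $d\ne0$, put
\[
x_d=\big(2R(k_0+d)-y\big)^2-R^2\ge4|d|(|d|-1)R^2\ge0.
\]
Comparison with the atom at $2Rk_0$ gives $\mu_y(\{2R(k_0+d)\})\le e^{|d|-x_d/2}$. Since $xe^{-x/2}\le2e^{-x/4}$ for $x\ge0$,
\begin{equation}\label{eq:uniform}
\int(\theta-y)^2d\mu_y\le R^2+\sum_{d\ne0}x_de^{|d|-x_d/2}\le R^2+2\sum_{d\ne0}e^{2|d|-d^2}=R^2+C.
\end{equation}
Minkowski's inequality now gives $\ell_2(u)\le\ell_1(u)\le(\sqrt{R^2+C}+1)^2$. This proves the first claim.

For the second claim, put $\omega(y)=e^{-2R(R-|y|)_+}$. If $|y|\le R$ and $k\ne0$, comparison with the atom at zero gives
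\[
\mu_y(\{2Rk\})\le e^{-|k|}e^{2Rky-2R^2k^2}\le e^{-|k|}\omega(y).
\]
Hence $V(y)\le\int\theta^2d\mu_y\le CR^2\omega(y)$ for $|y|\le R$. By symmetry $F(0)=0$, and $\omega$ is nondecreasing in $|y|$. Integrating $V$ therefore gives $|F(y)|\le CR^2|y|\,\omega(y)$ on the same range. If $|y|>R$, then $\omega(y)=1$, and \eqref{eq:uniform} gives $F(y)^2\le\int\theta^2d\mu_y\le Cy^2$. Thus, for all $y$,
\[
\int\theta^2d\mu_y\le CR^2(1+y^2)\,\omega(y),\qquad F(y)^2\le CR^4y^2\,\omega(y)^2.
\]
Substituting $y=x/\sqrt n$, we find for both values of $q$ that
\[
n^{q-1}\ell_q(0)\le CR^4\int(1+x^2)\,\omega(x/\sqrt n)^q\,e^{-x^2/2}\,dx.
\]
By \eqref{eq:g} with $z=|x|/(\sqrt n\,R)$, we have $\omega(x/\sqrt n)^qe^{-x^2/2}\le e^{-g_q(n)R^2/2}$. The range $|x|\le4R$ therefore contributes at most $CR^3e^{-g_q(n)R^2/2}$ to the integral. Since $\omega\le1$, the range $|x|>4R$ contributes at most $Ce^{-4R^2}$. This suffices because $g_q(n)<8$.
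\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $g=g_q(n)\in[1,8)$ and $D=D_q=pn^{1-q}/s$.

\emph{Reduction to one coordinate.} Fix a prior $\Pi$, and take $\epsilon$, $R\ge C_\epsilon$ and $\cU$ as in Lemma~\ref{lem:tradeoff}. We bound the worst-case risk from below by its average over a random $\theta_0\in\Theta_s$. The distribution of $\theta_0$ is a variant of the independent blocks prior \citep[Chapter~8]{Johnstone2019}.

Choose $s$ disjoint blocks of $L=\lfloor p/s\rfloor$ coordinates, and set the remaining coordinates to zero. Independently, each block is zero with probability $\epsilon$. Otherwise it has one nonzero entry, whose position is uniform in the block and whose value is independently uniform in $\cU$.

Fix a coordinate $l$ in some block, and let the subscript $-l$ denote the other $p-1$ coordinates. Let $\mu$ be the $l$th marginal of
\[
\exp\big(\langle Y_{-l},\theta_{-l}\rangle-\|\theta\|^2/2\big)\,\Pi(d\theta).
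\]
This is a base measure that depends only on $Y_{-l}$. By \eqref{eq:gauss}, the $l$th marginal of $P_t^j$ is $\mu_{Y_l}$. Given $\theta_0$ and $Y_{-l}$, the contribution of coordinate $l$ to $\cR_q$ is therefore $\ell_q(\theta_{0,l})$, computed from $\mu$ as in \eqref{eq:ell}.

The conditional law of $Y_{-l}$, and hence that of $\mu$, is the same whether the block is zero or has its only nonzero entry $u$ at position $l$. Let $\E_\mu$ denote expectation under this common law. The average contribution of coordinate $l$ is at least
\[
\E_\mu\Big[\epsilon\,\ell_q(0)+\frac{1-\epsilon}{L|\cU|}\sum_{u\in\cU}\ell_q(u)\Big].
\]
Apply Lemma~\ref{lem:tradeoff} to each realization of $\mu$, sum over the $sL$ coordinates, and use $Ln^{1-q}\ge D/2$. Since $\Pi$ was arbitrary,
\begin{equation}\label{eq:lower}
\cR_q^*\ge s\min\Big\{(1-\epsilon)^6R^2,\ \frac\epsilon2\,D\,e^{-gR^2/2-C_\epsilon R}\Big\}
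\qquad\text{for all }R\ge C_\epsilon.
\end{equation}

\emph{Lower bound in (a).} Take $R^2=2(1-\epsilon)(\log D)/g$. The second entry of the minimum in \eqref{eq:lower} is then at least $(\epsilon/2)D^\epsilon e^{-C_\epsilon\sqrt{2\log D}}$. Once $D$ exceeds a constant depending only on $\epsilon$, this is larger than $2\log D\ge R^2$, and also $R\ge C_\epsilon$. Hence $\cR_q^*\ge(1-\epsilon)^7\,2s(\log D)/g$ for all such $D$.

\emph{Upper bound in (a).} Let $D\ge1$, and use the stated product prior with $R=1+\sqrt{2(\log D)/g}$. The posterior is a product measure. Since $gR^2/2\ge\log D+R-1$, Lemma~\ref{lem:lattice} gives, for every $\theta_0\in\Theta_s$,
\[
\cR_q(\Pi,\theta_0)\le s\sup_u\ell_q(u)+p\,\ell_q(0)\le s(R^2+CR)+CsR^7e^{-R}\le s(R^2+C'R).
\]
Because $1\le g<8$, the right side is $(1+o(1))\,2s(\log D)/g$, uniformly as $D\to\infty$.

\emph{Part (b).} By (a), it suffices to treat $D\le D_0$ for a universal constant $D_0$. In this range $\log(1+D)\asymp D\asymp\min(1,D)$. The lower bound follows from \eqref{eq:lower} with $\epsilon=1/2$ and $R=C_{1/2}$.

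For the upper bound, let the coordinates be independent with prior density proportional to $e^{-\sigma|\theta|}$, where $\sigma=n^{-1/2}$. Integration by parts gives
\[
\int\big(\theta-y+\sigma\operatorname{sgn}\theta\big)\,d\mu_y=0,
\qquad
\int(\theta-y)\big(\theta-y+\sigma\operatorname{sgn}\theta\big)\,d\mu_y=1.
\]
The first identity gives $|F(y)-y|\le\sigma$, so $\ell_2(u)\le4/n$ for all $u$. The second shows that $v=\int(\theta-y)^2d\mu_y$ satisfies $v\le1+\sqrt v$. Hence $v\le4$ and $\ell_1(u)\le9$. Summing over the coordinates gives $\cR_q^*\le9pn^{1-q}=9sD$.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:time}}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
If $A_1=\dots=A_{t-1}=I_m$, then $n=1$. This gives the first claim. For the second, we show that every probability vector $v$ satisfies
\begin{equation}\label{eq:nash}
\|v\|^2-\|Av\|^2\ge\nu\delta^3/8,\qquad\text{where }\delta=\|v\|^2-1/m.
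\end{equation}
We may assume that $\delta>0$ and, after relabeling the agents, that $v_1\ge\dots\ge v_m$. For $h<m$, put $a_u=\sum_{i\le h}A_{ui}$. Then
\[
\sum_{i\le h<l}[A^2]_{il}=\sum_ua_u(1-a_u)\ge\nu.
\]
Indeed, some edge joins $\{1,\dots,h\}$ to its complement. Each of its two endpoints $u$ has $\nu\le a_u\le1-\nu$, because the diagonal is positive, and so contributes at least $\nu/2$. It follows that
\[
\|v\|^2-\|Av\|^2=\sum_{i<l}[A^2]_{il}(v_i-v_l)^2\ge\nu\sum_{h<m}(v_h-v_{h+1})^2.
\]
We have $v_1\ge\|v\|^2=1/m+\delta$. For $k=\min(m,\lceil2/\delta\rceil)$, we have $v_k\le1/k\le1/m+\delta/2$. By the Cauchy--Schwarz inequality, the last sum is at least $(\delta/2)^2/(k-1)\ge\delta^3/8$. This proves \eqref{eq:nash}.

Let $\delta_r=\|A^re_j\|^2-1/m$. By \eqref{eq:nash}, $\delta_{r+1}\le\delta_r(1-\nu\delta_r^2/8)$. Hence $\delta_{r+1}^{-2}\ge\delta_r^{-2}+\nu/4$ as long as $\delta_{r+1}>0$. Since $\delta_0\le1$, we get $\delta_r\le2/\sqrt{\nu(r+1)}$ for all $r\ge0$.

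Let $N_k$ be the number of communication steps among $k,\dots,t-1$. It is binomial with parameters $t-k$ and $\lambda$, so $\E(N_k+1)^{-1}\le1/(\lambda(t-k+1))$. By \eqref{eq:n} and Jensen's inequality,
\[
\E\Big[\frac1n\Big]-\frac1m=\frac1t\sum_{k=1}^t\E\,\delta_{N_k}
\le\frac2{t\sqrt{\nu\lambda}}\sum_{r=1}^tr^{-1/2}\le\frac4{\sqrt{\nu\lambda t}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
The hypotheses give $\log D_q=(1+o(1))\log(p/s)$ uniformly in $n\in[1,m]$. By Theorem~\ref{thm:exact}(a), $G_q=g_q(n)+o(1)$ uniformly over schedules. The last claim follows because $g_q$ is increasing. Part (a) follows from $\bP(n=1)\to1$. For part (b), note that $\alpha\mapsto g_q(1/\alpha)$ is $4q^2$-Lipschitz on $(0,1]$. Proposition~\ref{prop:time} then gives $\E|g_q(n)-g_q(m)|\le16q^2/\sqrt{\nu\lambda t}\to0$.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:examples}}\label{app:examples}

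\begin{proof}[Proof of Proposition~\ref{prop:detection}]
By \eqref{eq:gauss}, the posterior odds of the false hypothesis are $W=e^{\Delta\xi-\Delta^2/2}$, with $\xi\sim\cN(0,1/n)$. Put $\gamma=\min(1,n/2)$. Since $W/(1+W)\le W^\gamma$ and $4\gamma(1-\gamma/n)=g_1(n)$,
\[
\E_{\theta_0}P_t^j(\theta\ne\theta_0)\le\E W^\gamma=e^{-\gamma(1-\gamma/n)\Delta^2/2}=e^{-g_1(n)\Delta^2/8}.
\]
Thus $\cR_1(\Pi,\theta_0)\le\Delta^2e^{-g_1(n)\Delta^2/8}$.

Any test based on a sample of size $g$ errs with probability at least $\Phi(-\sqrt g\,\Delta/2)$ under one of the two hypotheses. Rounding an estimator to the nearer point gives a test, so
\[
\fM(\Theta_0,g)\ge\frac{\Delta^2}4\,\Phi\Big(-\frac{\sqrt g\,\Delta}2\Big)=e^{-(g+o(1))\Delta^2/8}
\qquad\text{as }\Delta\to\infty.
\]
Since $g<g_1(n)$, the ratio tends to zero.
\end{proof}

\end{document}
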